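\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\key}{\mathsf{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sX}{\langle X\rangle}

\begin{document}

\title{On Proving the Storage Cost of Private Information Retrieval:\\
Inequalities in Boundedly Many Variables Lose a Factor of Two\\ at Low Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what is needed to prove the storage-download tradeoff of single-round private information retrieval from $N$ non-colluding databases, when the codes are unrestricted and the number of messages tends to infinity. For an integer $2\le D\le N$, downloading $D$ message lengths requires a relative storage redundancy of exactly $1/(D-1)$; we prove the converse with pseudo messages. Our main result is that no finite list of linear information inequalities proves this for all $N$ and $D$. For any fixed $m\geq 3$, allow all information inequalities in $m$ variables, and even all linear rank inequalities, to be applied to arbitrary collections of messages, stored contents and answers. As $D$ and $N/D$ grow, the best resulting bound is a fraction $1/2+o(1)$ of the true redundancy. Shannon type inequalities alone already prove the fraction $1/2$. The main result rests on an explicit polymatroid which needs about half the redundancy of any code, although any $m$ subsets of its ground set have the ranks of an arrangement of subspaces.
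\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{chor}, a user obtains one of $K$ messages from $N$ databases and hides its index from each of them. The least possible download is known for replicated storage \cite{sj}, for messages that are separately encoded by a maximum distance separable (MDS) code \cite{bu}, and for uncoded storage \cite{akt}. Let $D$ be the total download in message lengths, and let $\rho$ be the fraction by which the total storage exceeds the data. For large $K$, MDS-coded schemes attain $\rho=1/(D-1)$ \cite{bu,tge}, and Chan, Ho and Yamamoto \cite{chy} showed that this is optimal within a class of linear schemes.

Converses without structural assumptions are harder, since nonlinear codes \cite{sjmulti,tsc} and joint encoding of the messages \cite{st} do help for small parameters. Tian \cite{tian} gave the first general bounds, and Guo, Zhou and Tian \cite{gzt} strengthened them by a linear program built from Shannon type inequalities. For $N=K=2$, Tian also used mirrored copies of the messages, called pseudo messages, to obtain a bound that a computer search over Shannon type inequalities had not found. He suggested that a precise characterization may require non-Shannon type inequalities. One might then hope to finish the problem by adding sufficiently many of these to the linear program.

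We show that this cannot succeed, and determine the size of the loss. Write $\rho^*(N,D)$ for the least redundancy of a single-round code as $K\to\infty$. Write $\rho_m(N,D)$ for the best lower bound on it that follows from all information inequalities in $m$ variables, known or not. For integer $D$ and every fixed $m\ge3$, we prove
\begin{align}
\rho^*(N,D)=\frac{1}{D-1}\quad(2\le D\le N),\qquad\qquad
\frac{\rho_m(N,D)}{\rho^*(N,D)}\longrightarrow\frac12\quad(D\to\infty,\ N/D\to\infty).\label{eq:main}
\end{align}
The second statement is the main result. It confirms Tian's suggestion in a strong form. Shannon type inequalities ($m=3$) lose a factor of two, and in this limit no finite list of further inequalities improves that constant at all. Pseudo messages, used without a bound on the number of variables, recover the whole loss. The first statement supplies the benchmark, and we prove it because the published versions restrict the code. The separation is asymptotic: our constants give a gap only from about $D=10^9$ on, and we claim none for small systems.

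Non-Shannon type inequalities \cite{zy98} are known to improve bounds for networks and access structures built from the V\'amos matroid \cite{dfz,blp,gr}. Infinitely many inequalities are needed to describe entropy functions \cite{matus} and linear rank functions \cite{lrc} on a fixed number of variables; $\rho_m$ grants all the former at once, and our construction also satisfies all the latter. The closest negative results are in secret sharing. Beimel and Orlov \cite{bo}, and Mart\'in, Padr\'o and Yang \cite{mpy}, limited the lower bounds obtainable from inequalities in few variables by exhibiting polymatroids that satisfy them all. We follow that strategy. Here, however, the problem is symmetric, and both the true optimum and the limit of the method can be determined.

\section{Problem Definition}

\subsection{Codes and Their Costs}

We use the model of \cite{tian}. The messages $W=(W_1,\ldots,W_K)$ are independent and uniform on a common finite set, and entropies are measured in units of one message. Database $n$ stores an arbitrary function $S_n$ of $W$. The user holds a key $\key$, uniform on a finite set and independent of $W$, and requests $W_k$ by sending $Q_n^{[k]}=\phi_n(k,\key)$ to database $n$. The answer $A_n^{(q)}$ to a query $q$ is a function of $S_n$, and its length depends only on $q$. We write $A_n^{[k]}$ for the answer to $Q_n^{[k]}$, and $A^{[k]}=(A_1^{[k]},\ldots,A_N^{[k]})$. There are two requirements.
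\begin{enumerate}[itemsep=0pt]
\item \textbf{Correctness:} $W_k$ is a function of $(A^{[k]},\key)$.
\item \textbf{Privacy:} for each $n$, the distribution of $Q_n^{[k]}$ does not depend on $k$.
\end{enumerate}
If $\alpha$ and $\beta$ are the average storage and expected download per database, the \emph{redundancy} is $\rho=N\alpha/K-1$ and the \emph{download} is $N\beta$. A code with download at most $D$ therefore satisfies
\begin{align}
\sum_n H(S_n)\le(1+\rho)K,\qquad \sum_nH(A_n^{[k]}|\key)\le D .
\end{align}
Define $\rho^*(N,D)$ as the $\liminf$, for $K\to\infty$, of the infimum of $\rho$ over such codes, with any message length.

\subsection{Pseudo Codes and Bounds in $m$ Variables}

A converse that manipulates entropies applies to every set function obeying the rules it uses. We list those rules. Write $r(Y|Y')=r(Y\cup Y')-r(Y')$, $W_M=\{W_k:k\in M\}$ and $[K]=\{1,\ldots,K\}$.

\begin{definition}
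Fix a key and query functions that satisfy the privacy requirement. Let $\cA_n$ be the set of symbols $A_n^{(q)}$ for all queries $q$ of database $n$, and let $\mathcal G$ consist of all these symbols and the symbols $W_k$ and $S_n$. A \emph{pseudo code} is a real function $r$ on the subsets of $\mathcal G$ such that
\begin{enumerate}[itemsep=0pt]
\item $r(W_M)=|M|$ for all $M\subseteq[K]$, and $r(\mathcal G)=K$;
\item $r(\cA_n|S_n)=0$ for all $n$;
\item $r(W_k|A^{[k]})=0$ for all $k$ and every value of the key.
\end{enumerate}
Its redundancy is $\sum_nr(S_n)/K-1$, and its download is $\sum_n\E\, r(A_n^{[k]})$, the expectation being over the key.
\end{definition}

\begin{definition}
The function $r$ is \emph{$m$-consistent} if, for all $Y_1,\ldots,Y_m\subseteq\mathcal G$, the vector $\big(r(\bigcup_{i\in I}Y_i)\big)_{I\subseteq[m]}$ satisfies every linear inequality valid for the joint entropies of $m$ random variables. It is \emph{$m$-linear} if each such vector is a positive multiple of $\big(\dim\sum_{i\in I}L_i\big)_{I\subseteq[m]}$ for some subspaces $L_1,\ldots,L_m$ over a finite field.
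\end{definition}

An $m$-linear function satisfies all linear rank inequalities in $m$ variables, and is in particular $m$-consistent \cite{hrsv}. The $3$-consistent functions are the polymatroids \cite{zy97}. Define $\rho_m(N,D)$ as we defined $\rho^*(N,D)$, with $m$-consistent pseudo codes in place of codes. The entropy function of a code is such a pseudo code, with no larger costs, so
\begin{align}
\rho_3(N,D)\le\rho_4(N,D)\le\cdots\le\rho^*(N,D).
\end{align}

No proof that uses only inequalities in $m$ variables can give a bound above $\rho_m$, and this class of proofs is wide. Each variable may be a tuple of any size, and all answers to all queries are available, including the chains of answers used in \cite{tian}. Entropies conditioned on $\key$ are averages of values of $r$, so the linear program of \cite{gzt} is covered. So are mirrored copies, provided that each group of copies serves to prove an inequality in at most $m$ tuples. Symmetry assumptions add nothing, because the space sharing that justifies them \cite{tscsym} also preserves $m$-consistency and $m$-linearity.

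\section{Two Outer Bounds}

We first find the true redundancy, and then a bound that needs only Shannon type inequalities.

\subsection{A Bound via Pseudo Messages}

\begin{theorem}\label{thm:true}
Every code with redundancy $\rho$, download at most $D$, and $K\ge D$ messages satisfies
\begin{align}
\frac1{1+\rho}+\frac1D\le1+\frac{3}{\lfloor(K/D)^{1/4}\rfloor}.
\end{align}
\end{theorem}

\begin{corollary}\label{cor:true}
For integers $2\le D\le N$, we have $\rho^*(N,D)=1/(D-1)$.
\end{corollary}

The matching code stores each message on $D$ of the databases with a single parity check, and retrieves it as in \cite{bu,tge}.

The proof of the theorem reveals the messages gradually, exposing the most redundantly stored information first, in the manner of a Harder--Narasimhan filtration \cite{hn}. By \emph{side information} we mean a finite random variable $U$, jointly distributed with $W$, such that $(U,W)$ is independent of the key. A \emph{refinement} of $U$ is side information that determines $U$. For a positive integer $u$, put
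\begin{align}
a(U)&=\sum_nH(A_n^{[k]}|U,\key),& h(U)&=\frac1K\sum_kH(A^{[k]}|U,W_k,\key),& B(U)&=\sum_nH(S_n|U)+u\,a(U).
\end{align}
By privacy, $a(U)$ does not depend on $k$. The pseudo messages enter through the next lemma.

\begin{lemma}\label{lem:copy}
Let $\xi\ge0$, and suppose that $U$ minimizes $\xi B(\cdot)-H(W|\cdot)$ among its refinements. Then every refinement $U'$ of $U$ satisfies
\begin{align}
\xi\,[a(U)-a(U')]\le h(U)-h(U')+1/u .
\end{align}
\end{lemma}

The lemma and the theorem are proved in Appendix \ref{app:A}.

\subsection{A Bound via Shannon Type Inequalities}

\begin{theorem}\label{thm:shannon}
For all $N$ and $D>1$, we have $\rho_3(N,D)\ge\dfrac1{2(D-1)}$.
\end{theorem}

The proof samples answers at random, as Katz and Trevisan did for locally decodable codes \cite{kt}. It uses many independent retrievals of the same message, which the linear program of \cite{gzt} does not contain, and it lets $K$ grow with $D$ fixed.

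\begin{proof}
Let $r$ be a polymatroid pseudo code with redundancy $\rho$ and download at most $D$. For a set $Z$ of answers and messages, define
\begin{align}
\tau(Z)=\sum_nr(Z\cap\cA_n)-r(Z),\qquad a(Z)=\sum_n\E\,r(A_n^{[k]}|Z).
\end{align}
The stored contents determine the messages, so $K\le r(Z)+\sum_n[r(S_n)-r(Z\cap\cA_n)]$, which says that $\tau(Z)\le\rho K$. The quantity $a(Z)$ is independent of $k$, nonincreasing in $Z$, and at most $D$. Correctness gives
\begin{align}
\E\,r(A^{[k]}|Z,W_k)\le\min\{D-1,\ a(Z)-r(W_k|Z)\}.\label{eq:step}
\end{align}

Fix an integer $u>2$ and let $Z_0=\emptyset$. Given $Z_{i-1}$, choose $k$ with $r(W_k|Z_{i-1})\ge1-r(Z_{i-1})/K$, which exists by subadditivity. Form $Z_i$ by adding $W_k$ and the answers of $u$ retrievals of $W_k$ with fresh keys. By (\ref{eq:step}), $\E\,r(Z_i)\le i\lambda$, where $\lambda=1+u(D-1)$. Each of the $u$ retrievals raises the first term of $\tau$ by at least $\E\,a(Z_i)$ in expectation. By (\ref{eq:step}), it raises the second by at most $\E\,a(Z_{i-1})-1+(i-1)\lambda/K$. Adding $W_k$ lowers $\tau$ by at most one. Summing over $R=\lfloor K/\lambda\rfloor$ rounds,
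\begin{align}
\rho K\ge u\Big(R-\frac{R^2\lambda}{2K}-D\Big)-R\ge R\Big(\frac u2-1\Big)-uD .
\end{align}
Divide by $K$, let $K\to\infty$, and then let $u\to\infty$.
\end{proof}

\section{The Limit of Inequalities in Boundedly Many Variables}

Our main theorem shows that the constant $1/2$ in Theorem \ref{thm:shannon} cannot be improved by inequalities in any fixed number of variables.

\begin{theorem}\label{thm:main}
Let $m\ge3$ and $J\ge6$ be integers, and put $c=2^{m+1}$. For all integers $D\ge4c^3J^4$, $N\ge2cJD$ and $K\ge c^2J^4D$, there is an $m$-linear pseudo code with download at most $D$ and redundancy
\begin{align}
\rho\le\Big(\frac12+\frac8J\Big)\frac1D .
\end{align}
The finite fields involved can be taken to have any prescribed characteristic.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $D\to\infty$ through the integers, with $m\ge3$, $8^m=o(D)$ and $2^m=o(N/D)$. Then
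\begin{align}
\rho_m(N,D)/\rho^*(N,D)\to1/2 .
\end{align}
In particular, no finite list of linear information inequalities or linear rank inequalities implies Corollary \ref{cor:true} for all $N$ and $D$.
\end{corollary}

Indeed, the hypotheses allow $J\to\infty$ in Theorem \ref{thm:main}, and Theorem \ref{thm:shannon} gives the opposite bound. For $N\ge D^2$, a proof of Corollary \ref{cor:true} thus needs inequalities in at least $(\frac13-o(1))\log_2D$ variables.

The idea of the construction is as follows. About $t=K/D$ retrievals exhaust the storage. If each contributes one unit of dependence among the databases, the excess storage is $t$. We arrange that $i$ retrievals leak a fraction $i/t$ of every message. The next retrieval then needs only $1-i/t$ units of dependence, and the total is $t/2$. The dependence is supplied by small MDS-coded \emph{components}, which are \emph{switched} off one after another. These components are far too small to hold $K$ independent messages. However, any $m$ sets depend on the messages in a component only through a small subspace, which does fit.

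We may assume $N=2cJD$, giving any further databases rank zero. Let $t$ be the least multiple of $c^2J^3$ with $t\ge K/((1-3/J)D)$, and set
\begin{align}
w=\frac tJ,\qquad\mu=ct,\qquad\delta=\frac1{c^2J^2},\qquad y=\frac1{JD}.
\end{align}
Then $\mu\le K$ and $Jy\le\delta$, and $\delta Nw$ and $yNt=2ct$ are integers.

\subsection{Queries and Components}

Take a finite field $\FF_0$ with at least $N$ elements. All vector spaces are over its algebraic closure $\FF$. We can therefore make generic choices that meet finitely many requirements at once, and any finite arrangement of subspaces is still defined over a finite field. We write $\dim(L|L')=\dim(L+L')-\dim L'$.

Let $\cU=\FF^{KN}$ have the basis $\{\mathbf e_{k,n}\}$. The key is a uniform vector $z\in\FF_0^{KN}$, and
\begin{align}
Q_n^{[k]}=z+\mathbf e_{k,n}.
\end{align}
These queries are private. We identify $S_n$ with $\cA_n$, so a subset of $\mathcal G$ becomes a pair $(X,M)$, with $X$ a set of answers and $M\subseteq[K]$. Let $d_n=d_n(X)$ be the dimension of the span of the queries $q$ with $A_n^{(q)}\in X$.

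A component has two positive integer parameters, $p$ and $\kappa$. Put $T=N-p$, and choose $g_1,\ldots,g_N\in\Gamma=\FF^T$ so that any $T$ of them are independent. Represent $A_n^{(q)}$ by $q\otimes g_n\in\cU\otimes\Gamma$, and let $\sX$ be the span of the vectors of $X$. Represent $W_k$ by the $p$-dimensional space
\begin{align}
V_k=\Big\{\sum_n\lambda_n\mathbf e_{k,n}\otimes g_n:\ \sum_n\lambda_ng_n=0\Big\},
\end{align}
and put $V_M=\bigoplus_{k\in M}V_k$ and $V=V_{[K]}$. As in MDS-coded PIR \cite{chy,tge}, the key cancels from these combinations of answers. Hence $V_k\subseteq\sX$ whenever $X$ contains a retrieval of $W_k$.

To limit each database to rank $\kappa$, define for a subspace $R\subseteq V$
\begin{align}
\nu(X|R)=\min_{G\subsetneq\Gamma}\big[\kappa\dim G+\dim(\sX\,|\,R+\cU\otimes G)\big],
\end{align}
where $G$ ranges over proper subspaces. This is nonincreasing in $R$, and $\nu(X|0)\le\nu(X|R)+\dim R$. The following lemma is the source of the locality.

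\begin{lemma}\label{lem:small}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $V\cap(\cU\otimes G)=0$ for every $G\subsetneq\Gamma$.
\item If $\nu(X|R)<\kappa(T-p)$, there is $R'\subseteq R$ with $\dim R'\le p\kappa$ and $\nu(X|R')=\nu(X|R)$.
\item If $\sum_n\min(d_n,\kappa)<\kappa T$, then $\nu(X|0)\le\sum_n\min(d_n,\kappa)$.
\end{enumerate}
\end{lemma}

A component has two states. In the first the messages are independent, and in the second they have total rank $p\mu$:
\begin{align}
f(X,M)&=p|M|+\nu(X|V_M),& f^\circ(X,M)&=\min\{f(X,M),\ p\mu+\nu(X|V),\ \kappa T\}.
\end{align}
We will use the first state only when $X$ is \emph{safe}, meaning that $\nu(X|0)\le\kappa T-p\mu$.

A \emph{frame} consists of a partition of $[K]$ into at most $2^m$ blocks, and a family $\cY$ of at most $2^m$ pairs $(X,M)$ in which each $M$ is a union of blocks. Any pair $(X,M)$ in which $M$ is a union of blocks is called \emph{admissible}. For such $M$, put $\|M\|=\sum_{P\subseteq M}\min(|P|,\mu)$, the sum being over blocks.

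\begin{lemma}\label{lem:local}
Suppose that $c\kappa\le\mu\le K$ and $p\mu\le\kappa T$. For every frame there is a vector space, with a subspace for each answer, a subspace for each block, and a further subspace $E$, such that the following holds after all dimensions are divided by a common integer. We have $\dim E\le2^mp\mu$, and the span $L$ of any admissible pair $(X,M)$ satisfies
\begin{align}
\dim L&\ge f(X,M)-p(|M|-\|M\|)\qquad\text{if $X$ is safe},\label{eq:loc1}\\
\dim(L|E)&\ge f^\circ(X,M).\label{eq:loc2}
\end{align}
For $(X,M)\in\cY$, these hold with equality.
\end{lemma}

Thus passing to the second state amounts to revealing $E$. We use $J+1$ components, with parameters
\begin{align}
(p_0,\kappa_0)=(1,t),\qquad(p_j,\kappa_j)=(\lfloor\delta D\rfloor,\ jw),\quad j=1,\ldots,J,
\end{align}
and with weights
\begin{align}
x_0=\frac{\delta-y}{1-y},\qquad x_j=\frac{1-\delta}{J(1-y)},\quad j=1,\ldots,J,
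\end{align}
which sum to one. Component $0$ has a small weight, and serves the last part of each message.

\subsection{Switches}

A \emph{switch} is a linear ramp secret sharing scheme \cite{bm} whose shares are the answers. It consists of a vector space, a subspace for each answer, and a nonzero secret subspace $\cZ$. If $\Sigma_X$ is the span of the subspaces of $X$, its size and its revealed fraction are
\begin{align}
\gamma(X)=\frac{\dim\Sigma_X}{\dim\cZ},\qquad b(X)=\frac{\dim(\Sigma_X\cap\cZ)}{\dim\cZ}.
\end{align}
The total fraction leaked will be
\begin{align}
\sigma(X)=\min\Big\{1,\ \frac{\sum_n\min(d_n,t)}{(1-y)Nt}\Big\}.
\end{align}
This equals $\dim\Omega_X/\dim\Omega$ for a linear assignment of vectors of a space $\Omega$ to the answers. To see this, map the queries of database $n$ generically into the $n$th summand of $(\FF^t)^N$, and factor out a generic subspace of dimension $yNt$. Let $\cA=\bigcup_n\cA_n$. For a function $\psi$ of sets of answers, write $\Delta(\psi)=\sum_n\psi(\cA_n)-\psi(\cA)$.

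\begin{lemma}\label{lem:switch}
There are switches $(\gamma_i,b_i)$, $i=0,\ldots,J$, with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\sum_ix_ib_i(X)=\sigma(X)$ for all $X$.
\item If $b_i(X)<1$, then $X$ is safe for component $i$.
\item The function $\bar\gamma=\sum_ix_i\gamma_i$ is at most $2J/((1-y)Nt)$ on a single answer, and $\Delta(\bar\gamma)\le(\delta+y)/(1-y)$.
\end{enumerate}
\end{lemma}

Applying (b) to $X=\emptyset$ shows that every component meets the hypotheses of Lemma \ref{lem:local}.

\subsection{The Pseudo Code}

With $\Lambda=c^2t$, define
\begin{align}
r_0(X,M)=\sum_{i=0}^J\frac{x_i}{p_i}\Big[(1-b_i(X))f_i(X,M)+b_i(X)f_i^\circ(X,M)\Big]+K\sigma(X)+\Lambda\bar\gamma(X).\label{eq:r0}
\end{align}
A \emph{rank function} is a nonnegative rational multiple of the dimension function of a family of subspaces. Sums of rank functions are rank functions, by taking direct sums.

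\begin{lemma}\label{lem:r0}
For every frame there is a rank function $\hat r$ on the answers and blocks such that $\hat r\ge r_0$ on all admissible pairs, and $\hat r=r_0$ on $\cY$.
\end{lemma}

Any $m$ subsets of $\mathcal G$ define a frame: the blocks are the atoms of their message sets, and $\cY$ consists of their $2^m$ unions. Hence $r_0$ is $m$-linear, and in particular it is a polymatroid.

The total rank of $r_0$ exceeds $K$, as though the databases also stored auxiliary randomness. We remove the excess by a contraction, similar to the tightening of polymatroids in \cite{mc}. For $C\subseteq[N]$ write $\cA_C=\bigcup_{n\in C}\cA_n$, and put
\begin{align}
\eta_n=r_0(\cA_n\,|\,W_{[K]}\cup\cA_{[n-1]}),\qquad
r(Y)=\min_{C\subseteq[N]}\Big[r_0(Y\cup\cA_C)-\sum_{n\in C}\eta_n\Big].\label{eq:r}
\end{align}
This $r$ is the pseudo code of Theorem \ref{thm:main}. Lemmas \ref{lem:small}--\ref{lem:r0} are proved in Appendix \ref{app:B}, and the theorem in Appendix \ref{app:C}.

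\section{Conclusion}

With many messages and an integer download $2\le D\le N$, a single parity check is an optimal storage code for single-round PIR, even among nonlinear and jointly encoded systems. When $D$ and $N/D$ are large, Shannon type inequalities prove half of the required redundancy, and inequalities in any fixed number of variables prove asymptotically no more. The rest is reached by auxiliary variables that are coupled to the whole system. We have not determined $\rho_m$ for small $D$. It also remains to find how many variables suffice: our lower bound is logarithmic in $D$, whereas the proof of Theorem \ref{thm:true} uses a number that grows with $K$.

\appendix

\section{Proof of Lemma \ref{lem:copy} and Theorem \ref{thm:true}}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:copy}]
Fix $k$, and let $h_k(U)=H(A^{[k]}|U,W_k,\key)$. Take independent keys $\key_1,\ldots,\key_u$, and let $A^j=(A_1^j,\ldots,A_N^j)$ be the answers when $W_k$ is retrieved with $\key_j$. Generate a mirrored copy $\tilde U_j$ of $U'$ from $(A^j,U,W_k,\key_j)$, using the conditional distribution of $U'$ given $(A^{[k]},U,W_k,\key)$ and fresh randomness. Then
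\begin{align}
(\tilde U_j,A^j,U,W_k,\key_j)\sim(U',A^{[k]},U,W_k,\key).\label{eq:mirror}
\end{align}
Put $Z_j=(W_k,\key_1,\tilde U_1,\ldots,\key_j,\tilde U_j)$ and $Z=Z_u$. With respect to a fresh key, $(U,Z)$ is a refinement of $U$. The minimality of $U$ gives
\begin{align}
\xi\Big[\sum_nI(S_n;Z|U)+u\big(a(U)-a(U,Z)\big)\Big]\le I(W;Z|U).\label{eq:stable}
\end{align}
By the chain rule, the Markov property of $\tilde U_j$, and (\ref{eq:mirror}),
\begin{align}
I(W;Z|U)\le1+\sum_j\big[H(\tilde U_j|U,W_k,\key_j)-H(\tilde U_j|A^j,U,W_k,\key_j)\big]=1+u\,[h_k(U)-h_k(U')].
\end{align}
Since $A_n^j$ is a function of $(S_n,\key_j)$, we also have
\begin{align}
\sum_nI(S_n;Z|U)&\ge\sum_j\sum_nI(A_n^j;\tilde U_j|U,Z_{j-1},\key_j)\notag\\
&\ge\sum_j\Big[a(U,Z_{j-1})-\sum_nH(A_n^j|\tilde U_j,\key_j)\Big]\ge u\,[a(U,Z)-a(U')],
\end{align}
where the last step uses (\ref{eq:mirror}). Substitute both estimates in (\ref{eq:stable}), divide by $u$, and average over $k$.
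\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:true}]
Let $J=\lfloor(K/D)^{1/4}\rfloor$, $u=J^3$ and $\xi_j=j/J$. Let $U_0$ be constant, and let $U_j$ minimize $\xi_jB(\cdot)-H(W|\cdot)$ among the refinements of $U_{j-1}$. The objective is the expectation of a continuous function of the conditional distribution of $W$, so a finite minimizer exists by Carath\'eodory's theorem. Since $B(U)\ge H(W|U)$ for all $U$, we may take $U_J=(U_{J-1},W)$. The numbers $\epsilon_j=I(W;U_j|U_{j-1})/K$ are then nonnegative and sum to one.

Comparing $U_j$ with $U_{j-1}$ gives $K\epsilon_j\le\xi_j[B(U_{j-1})-B(U_j)]$. Hence
\begin{align}
\sum_j\frac{\epsilon_j}{\xi_j}\le\frac{B(U_0)}K\le1+\rho+\frac1J.\label{eq:sside}
\end{align}

For any $U$, correctness gives $a(U)\ge H(W_k|U)+h_k(U)$, and so $a(U)-h(U)\ge H(W|U)/K$. Write $a_j=a(U_j)$, and note that $a_J=h(U_J)=0$. Lemma \ref{lem:copy} applies to each $U_{j-1}$ with $\xi=\xi_{j-1}$. For every $i$ it yields
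\begin{align}
\sum_{j\ge i}\epsilon_j\le a_{i-1}-h(U_{i-1})\le\sum_{j\ge i}\Big[(1-\xi_{j-1})(a_{j-1}-a_j)+\frac1u\Big].
\end{align}
Let $\omega_0=0$ and $\omega_j=1/(1-\xi_{j-1})\le J$. Multiplying by $\omega_i-\omega_{i-1}\ge0$ and summing over $i$,
\begin{align}
\sum_j\frac{\epsilon_j}{1-\xi_j+1/J}\le a_0+\frac{J^2}u\le D+\frac1J.\label{eq:dside}
\end{align}
Put $\bar\xi=\sum_j\epsilon_j\xi_j$. By Jensen's inequality, (\ref{eq:sside}) gives $\bar\xi\ge1/(1+\rho+1/J)$, and (\ref{eq:dside}) gives $1-\bar\xi+1/J\ge1/(D+1/J)$. Add these, and use $1/(s+1/J)\ge1/s-1/J$ for $s\ge1$.
\end{proof}

\section{Proof of Lemmas \ref{lem:small}--\ref{lem:r0}}\label{app:B}

We use two known facts.

\emph{Generic vectors} \cite{rado,lovasz}. Let $L,L_1,\ldots,L_N$ be subspaces, and let $L'$ be spanned by $\eta_n$ generic vectors from each $L_n$. Then
\begin{align}
\dim(L+L')=\min_{C\subseteq[N]}\Big[\dim\Big(L+\sum_{n\in C}L_n\Big)+\sum_{n\notin C}\eta_n\Big].\label{eq:rado}
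\end{align}
The case $N=1$ gives the usual formulas for sums and intersections with a generic subspace.

\emph{Non-commutative rank} (\cite{fr,iqs}; see also \cite[Lemma 1.8 and Corollary 3.2]{dm}). Let $\mathcal B$ be a linear space of linear maps from $L$ to another space, both finite-dimensional over an infinite field. For all sufficiently large $d$, the largest rank in $\mathcal B\otimes\mathrm{Mat}_{d\times d}$ is
\begin{align}
d\cdot\min_{L_0\subseteq L}\big[\dim L-\dim L_0+\dim\mathcal B(L_0)\big],\label{eq:nc}
\end{align}
where $\mathcal B(L_0)$ is the span of the images of $L_0$.

\begin{proof}[Proof of Lemma \ref{lem:small}]
Fix $G\subsetneq\Gamma$, and let $\Phi$ be the space of functionals on $\Gamma$ that vanish on $G$. Its dimension is $g=T-\dim G\geq1$. A nonzero vector $v=\sum_n\lambda_n\mathbf e_{k,n}\otimes g_n$ of $V_k$ has more than $T$ nonzero coefficients, and the corresponding $g_n$ span $\Gamma$. Therefore the map
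\begin{align}
\varphi\longmapsto(\mathrm{id}\otimes\varphi)(v)=\sum_n\lambda_n\varphi(g_n)\mathbf e_{k,n}\label{eq:contract}
\end{align}
is injective on $\Phi$. Different $V_k$ involve different basis vectors of $\cU$, so (a) follows.

For (b), let $G$ attain $\nu(X|R)$. The hypothesis gives $g>p$. Put $R'=R\cap(\sX+\cU\otimes G)$ and $s=\dim(\sX|\cU\otimes G)$. By (a), both $\dim(\sX|R+\cU\otimes G)$ and $\dim(\sX|R'+\cU\otimes G)$ equal $s-\dim R'$. Thus $\nu(X|R')=\nu(X|R)$, and
\begin{align}
s-\dim R'<\kappa(g-p).\label{eq:pivot}
\end{align}
Call $k$ a pivot if some vector of $R'$ has its last nonzero component in $V_k$. If there are $j$ pivots, then $\dim R'\le pj$.

Choose $s$ answers whose vectors span $\sX$ modulo $\cU\otimes G$. Their queries span a space of dimension at most $s$, which contains $(\mathrm{id}\otimes\varphi)(v)$ for all $v\in R'$ and $\varphi\in\Phi$. By (\ref{eq:contract}), each pivot $k$ supplies $g$ vectors of this space whose components in $\mathrm{span}\{\mathbf e_{k,n}\}_n$ are independent and whose later components vanish. Hence $gj\le s$. Now (\ref{eq:pivot}) gives $(g-p)j<\kappa(g-p)$, so $\dim R'\le p\kappa$.

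For (c), take $G$ to be the span of those $g_n$ with $d_n>\kappa$. There are fewer than $T$ of them.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
\emph{Step 1: the relevant part of the messages.} Call $X$ \emph{low} if $\nu(X|V)<\kappa(T-2p)$. Every safe set is low, since $\mu>2\kappa$. We select subspaces of $V$ for each $(X,M)\in\cY$.
\begin{itemize}[itemsep=0pt]
\item Suppose $X$ is low. Lemma \ref{lem:small}(b) gives $R'\subseteq V$ with $\dim R'\le p\kappa$ and $\nu(X|R')=\nu(X|V)$. Then $\nu(X|V_M)\le\nu(X|0)<\kappa(T-p)$, so it also gives $R''\subseteq V_M$ with $\dim R''\le p\kappa$ and $\nu(X|R'')=\nu(X|V_M)$. Select $R'$ and $R''$.
\item If $X$ is not low and $|M|<2\kappa$, select $V_M$. In the remaining case select nothing.
\end{itemize}
The sum $R$ of the selected subspaces has dimension at most $2^m\cdot2p\kappa\le p\mu$.

For each block $P$, choose $V_P^1\subseteq V_P$ of dimension $p\min(|P|,\mu)$, containing the projection of $R$ to $V_P$. Let $V_M^1=\bigoplus_{P\subseteq M}V^1_P$ and $V^1=V^1_{[K]}$. Then $\dim V^1_M=p\|M\|$ and $p\mu\le\dim V^1\le2^mp\mu$. Choose $V^0$ of dimension $p\mu$ with $R\subseteq V^0\subseteq V^1$, and put $R_M=V_M\cap V^0=V_M^1\cap V^0$.

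\emph{Step 2: the subspaces.} For $L\subseteq\cU\otimes\Gamma$, let
\begin{align}
\ell(L)=\min_{G\subseteq\Gamma}\big[\kappa\dim G+\dim(L|\cU\otimes G)\big].
\end{align}
Let $\mathcal B$ consist of the restrictions to $L$ of the maps $\pi_0\otimes\mathrm{id}_\Gamma$, for all linear $\pi_0:\cU\to\FF^\kappa$. Then $\mathcal B(L_0)=\FF^\kappa\otimes G$, where $G$ is the least subspace with $L_0\subseteq\cU\otimes G$. The minimum in (\ref{eq:nc}) is therefore $\ell(L)$.

For large $d$, a generic map $\cU\otimes\FF^d\to\FF^\kappa\otimes\FF^d$ thus induces a map $\pi$ with $\dim\pi(L\otimes\FF^d)=d\,\ell(L)$ for all the finitely many spaces $L=\sX+R_M$. From now on we suppress the factor $\FF^d$ and divide dimensions by $d$. By Lemma \ref{lem:small}(a),
\begin{align}
\dim\pi(\sX+R_M)=\min\{\dim R_M+\nu(X|R_M),\ \kappa T\}.\label{eq:pi}
\end{align}
In particular $\pi$ is injective on $R_{[K]}=V^0$, since $p\mu\le\kappa T$.

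Take the direct sum of the target space of $\pi$ and a copy of $V^1$, and identify $\pi(v)$ with $v$ for $v\in V^0$. The two summands then meet exactly in $V^0$. Assign to each answer the image of its vector under $\pi$, and to a block $P$ the space $V_P^1$. Let $E$ be a generic subspace of $V^1$ of codimension $p\mu$.

\emph{Step 3: the ranks.} For an admissible pair, $L=\pi\sX+V_M^1$, and $\pi\sX\cap V^1_M=\pi\sX\cap R_M$. By (\ref{eq:pi}),
\begin{align}
\dim L=p\|M\|+\min\{\nu(X|R_M),\ \kappa T-\dim R_M\}.\label{eq:dimL}
\end{align}
If $X$ is safe, the first term attains the minimum, and it is at least $\nu(X|V_M)$. This proves (\ref{eq:loc1}). Equality holds on $\cY$ because $R''\subseteq R_M$.

As $E$ is generic, $\dim(L|E)=\min\{\dim L,\ p\mu+\dim(L|V^1)\}$. The second entry equals $\dim\pi(\sX+V^0)$. Using (\ref{eq:pi}), (\ref{eq:dimL}) and $\dim R_M\le p\|M\|$, we get
\begin{align}
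\dim(L|E)=\min\{p\|M\|+\nu(X|R_M),\ p\mu+\nu(X|V^0),\ \kappa T\}.\label{eq:three}
\end{align}
The second entry is at least $p\mu+\nu(X|V)$. The first is at least $f(X,M)$ if $\|M\|=|M|$. Otherwise $\|M\|\ge\mu$, and the first entry is at least $p\mu+\nu(X|V)$. This proves (\ref{eq:loc2}).

Finally let $(X,M)\in\cY$. If $X$ is low, the first two entries of (\ref{eq:three}) are at most $f(X,M)$ and $p\mu+\nu(X|V)$, so equality holds. If $X$ is not low, then $p\mu+\nu(X|V)\ge\kappa T$. In that case either $|M|\ge2\kappa$ and $f^\circ(X,M)=\kappa T$, or $R_M=V_M$ and the first entry is at most $f(X,M)$. Equality holds again.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:switch}]
For $j=1,\ldots,J$, map the queries of database $n$ generically into the $n$th summand of $(\FF^{jw})^N$. Choose a generic $w$-dimensional subspace in each summand, and let $\cZ_j$ be their direct sum. The span of $X$ meets $\cZ_j$ in dimension $Nw\theta_j$, where
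\begin{align}
\theta_j=\frac1{Nw}\sum_n\big(\min(d_n,jw)-(j-1)w\big)_+\in[0,1].
\end{align}
Let $\cZ_j'\subseteq\cZ_j$ be generic of dimension $\delta Nw$. Switch $j$ is the quotient by $\cZ_j'$, with secret $\cZ_j/\cZ_j'$.

For switch $0$, take the direct sum over $j$ of the spaces $(\FF^{jw})^N$, so that each answer receives $J$ vectors. Factor out a generic subspace of $\bigoplus_j\cZ_j'$ of dimension $yNt$, and let the secret be the image of $\bigoplus_j\cZ_j'$. We obtain
\begin{align}
b_j=\min\Big\{1,\frac{\theta_j}{1-\delta}\Big\},\qquad
b_0=\min\Big\{1,\frac{\zeta}{\delta-y}\Big\},\qquad\text{where }\zeta=\frac1J\sum_{j=1}^J(\theta_j-1+\delta)_+ .
\end{align}

(a) We have
\begin{align}
\frac{\sum_n\min(d_n,t)}{Nt}=\frac1J\sum_j\theta_j=\frac1J\sum_j\min(\theta_j,1-\delta)+\zeta .
\end{align}
If $\zeta\le\delta-y$, this is at most $1-y$, and dividing by $1-y$ gives (a). If $\zeta>\delta-y$, each of the $J$ terms defining $\zeta$ exceeds $\delta-Jy\ge0$, because the others are at most $\delta$. Then every $b_i$ equals one, and so does $\sigma$.

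(b) If $j\ge1$ and $b_j<1$, then $\theta_j<1-\delta$. Since $\delta Nw=2ct\,\delta D\ge p_j(\kappa_j+\mu)$,
\begin{align}
\sum_n\min(d_n,\kappa_j)\le N(j-1)w+Nw\theta_j<N\kappa_j-\delta Nw\le\kappa_j(N-p_j)-p_j\mu .
\end{align}
If $b_0<1$, then $\sigma<1$ by (a), so $\sum_n\min(d_n,t)<Nt-2ct\le t(N-1)-\mu$. In both cases Lemma \ref{lem:small}(c) shows that $X$ is safe.

(c) For every $i$, the weight $x_i$ divided by the dimension of the secret is $1/((1-y)Nt)$. An answer has $2J$ vectors over all the switches. The databases are independent before the quotients are taken, and the quotients remove $\delta Nt+yNt$ dimensions in total.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:r0}]
Fix $i$. Let $\mathcal H$ and $E\subseteq\mathcal H$ be given by Lemma \ref{lem:local} for component $i$, and let $\Sigma$ be the space of switch $i$, with secret $\cZ$. Glue $\mathcal H\otimes\cZ$ and $E\otimes\Sigma$ along $E\otimes\cZ$. Assign to a pair $(X,M)$ the space $L\otimes\cZ+E\otimes\Sigma_X$; it is the sum of the spaces assigned to its answers and blocks. Its two summands meet in $(L\cap E)\otimes(\Sigma_X\cap\cZ)$. Dividing its dimension by $\dim\cZ$, we get the rank function
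\begin{align}
(1-b_i(X))\dim L+b_i(X)\dim(L|E)+\gamma_i(X)\dim E .
\end{align}
Since $\dim E\le p_i\Lambda$, we may add a multiple of $\gamma_i$ to make the last term $p_i\Lambda\gamma_i(X)$. Call the result $\hat r_i$. By Lemmas \ref{lem:local} and \ref{lem:switch}(b),
\begin{align}
\hat r_i\ge(1-b_i)\big[f_i-p_i(|M|-\|M\|)\big]+b_if_i^\circ+p_i\Lambda\gamma_i,\label{eq:ri}
\end{align}
with equality on $\cY$.

It remains to represent the rest of the messages. Give the blocks disjoint sets of coordinates of $\FF^K$, with $|P|-\|P\|$ coordinates for block $P$. In $\FF^K\otimes\Omega$, assign to a block its coordinate subspace tensored with $\Omega$, and to $X$ the space $\FF^K\otimes\Omega_X$. Dividing by $\dim\Omega$ gives the rank function
\begin{align}
\hat r_*=(|M|-\|M\|)(1-\sigma)+K\sigma .
\end{align}
Put $\hat r=\hat r_*+\sum_i(x_i/p_i)\hat r_i$. By Lemma \ref{lem:switch}(a), $\sum_ix_i(1-b_i)=1-\sigma$. The terms containing $|M|-\|M\|$ therefore cancel, and (\ref{eq:ri}) gives the claim.
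\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:C}

\begin{proof}
We verify that the function $r$ in (\ref{eq:r}) is an $m$-linear pseudo code, and then bound its costs. Write $\eta(C)=\sum_{n\in C}\eta_n$.

\emph{The constraints.} For $X=\emptyset$, the quantities $b_i$, $\sigma$, $\bar\gamma$ and $\nu$ all vanish, so $r_0(W_M)=|M|$. Submodularity of $r_0$ gives
\begin{align}
\eta(C)\le r_0(\cA_C|W_{[K]})\le r_0(\cA_C|W_M),\qquad\eta([N])=r_0(\mathcal G)-K.\label{eq:eta}
\end{align}
Hence $r(W_M)=|M|$ and $r(\mathcal G)=K$. The second constraint holds because $S_n$ is identified with $\cA_n$.

By Lemma \ref{lem:small}(a), $f$ and $f^\circ$ depend on $M$ only through $\sX+V_M$. If $X$ contains a retrieval of $W_k$, adding $k$ to $M$ therefore does not change $r_0(X,M)$. The same then holds for $r$.

\emph{Linearity on $m$ sets.} Given $Y_1,\ldots,Y_m$, put $Y_I=\bigcup_{i\in I}Y_i$, and let $C_I$ attain the minimum that defines $r(Y_I)$. Apply Lemma \ref{lem:r0} with the atoms of the message sets as blocks, and with $\cY=\{Y_I\cup\cA_{C_I}\}$. The $\eta_n$ are nonnegative rationals. After taking a direct sum of copies, we may choose the corresponding number of generic vectors in the subspace of each $\cA_n$, and factor them all out.

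Since $\hat r(\cA_C)\ge r_0(\cA_C)\ge\eta(C)$, formula (\ref{eq:rado}) shows that these vectors are independent, and that the quotient has the rank function
\begin{align}
Y\longmapsto\min_C\,[\hat r(Y\cup\cA_C)-\eta(C)].
\end{align}
At $Y_I$ this is at least $r(Y_I)$, because $\hat r\ge r_0$. It is at most $r(Y_I)$, by taking $C=C_I$. Thus $r$ is $m$-linear, in the characteristic of $\FF_0$.

\emph{Download.} On a single answer, $f_i^\circ\le f_i\le1$ and $\sigma\le1/((1-y)Nt)$. Since $r\le r_0$, Lemma \ref{lem:switch}(c) bounds the download by
\begin{align}
\frac N{\lfloor\delta D\rfloor}+\delta N+\frac{K/t+2Jc^2}{1-y}.
\end{align}
The first term is at most $4c^3J^3\le D/J$. The second is $2D/(cJ)\le D/(8J)$. The numerator of the third is at most $(1-3/J)D+D/(8J)<D$, and the division by $1-y$ adds at most $2yD\le D/J$. The sum is at most $D$.

\emph{Redundancy.} Taking $C=\{n\}$ in (\ref{eq:r}) and using (\ref{eq:eta}), we get
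\begin{align}
\rho K=\sum_nr(S_n)-K\le\sum_nr_0(\cA_n)-r_0(\mathcal G).
\end{align}
Taking $G=\mathrm{span}\{g_n\}$ shows that $f_i^\circ(\cA_n,\emptyset)\le f_i(\cA_n,\emptyset)\le\kappa_i$.

For $X=\cA$ we have $\sX=\cU\otimes\Gamma$. In any component, a subspace $G$ of codimension $g\ge1$ then has value $\kappa(T-g)+gKN-pK\ge\kappa T$ in the definition of $\nu(\cA|V)$, because $\kappa\le K$ and $p<N$. Thus $f_i\geq f_i^\circ=\kappa_i(N-p_i)$ on $\mathcal G$. Also $\Delta(\sigma)\le y/(1-y)$. It follows that
\begin{align}
\rho K&\le\sum_ix_i\kappa_i+\Lambda\Delta(\bar\gamma)+K\Delta(\sigma)\notag\\
&\le t\Big(\frac{J+1}{2J}+\delta\Big)+2\delta c^2t+2yK\ \le\ t\Big(\frac12+\frac1J\Big)+\frac{2K}{JD},
\end{align}
where we used $x_j\le1/J$, $x_0\le\delta$ and $J\ge6$. Finally, the choice of $t$ and the bound $K\ge c^2J^4D$ give
\begin{align}
\frac{tD}K\le\frac1{1-3/J}+\frac1J\le1+\frac7J .
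\end{align}
Hence $\rho D\le(\frac12+\frac1J)(1+\frac7J)+\frac2J\le\frac12+\frac8J$.
\end{proof}

\end{document}
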